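\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}

\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\SP}{\textsf{StablePriority}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\ce}[1]{\lceil #1\rceil}

\begin{document}
\title{Truthful Fair Allocation of Mixed Divisible and Indivisible Items
under Binary Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Truthful Fair Allocation of Mixed Items}
\institute{}
\maketitle

\begin{abstract}
We consider $n$ agents with additive valuations and $m$ items, some divisible
and some indivisible, where every whole item is worth $0$ or $1$ to each agent.
If all items are of one kind, the symmetric strongly Pigou-Dalton (SPD)
criteria share their optimums, and a suitable choice among these is fair and
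truthful. For mixed items the criteria disagree, and truthful mechanisms that
are envy-free for mixed goods (EFM) were known only for two agents or for one
divisible item. We settle the general case, left open by Li, Liu, Lu and Tao.
For any numbers of agents and items, we give a deterministic polynomial-time
mechanism that is truthful, is EFM, and maximizes utilitarian welfare. It is
even weakly group strategyproof. Its profile is within Chebyshev distance $1$ of
every optimum of every symmetric SPD criterion, and no deterministic truthful
mechanism guarantees a smaller constant for any such criterion. Finally, EFM and
Pareto optimality become incompatible if valuations may be binary submodular,
or if divisible items may have a non-integer value.
\end{abstract}

\section{Introduction}

A rule for allocating resources should be efficient, should keep inequality
low, and should give the agents no reason to lie. These goals usually conflict.
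\emph{Binary additive valuations}, under which an agent simply likes or does not
like each item, are a notable exception. Here it does not matter whether
inequality is measured by LexiMin, by Maximum Nash Welfare (MNW), or by another
symmetric \emph{strongly Pigou-Dalton} (SPD) criterion. Among the allocations of
maximum utilitarian social welfare (max-USW), all these criteria select the same
ones \cite{BCIZ21,ZJLC25}, which Zhu, Jin, Luo and Cao \cite{ZJLC25} call
\emph{stable}. This holds in the first two of the following scenarios.

\begin{description}
\item[IND.] All items are indivisible.
\item[DIV.] All items are divisible.
\item[MIX.] Some items are indivisible and the others are divisible.
\end{description}

In IND and DIV, stable allocations also solve the incentive problem. Selecting
one, with ties broken by a fixed order of the agents, is truthful. The result is
envy-free in DIV and envy-free up to one item in IND
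\cite{BEF21,CLPP13,HPPS20}.

In MIX this approach breaks down. Zhu et al.\ \cite[Appendix~B]{ZJLC25} give an
instance in which two SPD criteria have different optimums. Computing an optimum
is NP-hard \cite{KNS24}, and MNW can be manipulated \cite{LLLT23}. The standard
fairness notion for this scenario is \emph{envy-freeness for mixed goods} (EFM)
\cite{BLLLL21}. Li, Liu, Lu and Tao \cite{LLLT23} found truthful EFM mechanisms
for two agents and for a single divisible item. They left the general case open;
see also the survey \cite{LLSW24}.

We answer their question affirmatively. Our results are as follows. Unless we
say otherwise, valuations are binary additive and criteria are symmetric.

\begin{enumerate}[label=(\alph*)]
\item For MIX, with any numbers of agents and items, there is a deterministic
polynomial-time mechanism that is truthful, EFM and max-USW. Moreover, no
coalition can misreport so that all its members strictly gain, and any envy
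disappears upon removing an arbitrary item from the envied bundle
(Theorem~\ref{thm:main}).

\item The income of each agent under this mechanism differs by at most $1$ from
her income in any optimum of any SPD criterion (Theorem~\ref{thm:distance}).
For odd $n\ge5$ and any SPD criterion, every deterministic truthful mechanism
is at distance at least $1-2/(n-1)$ from all optimums on some instance
(Theorem~\ref{thm:lower}).

\item Result (a) extends neither to binary submodular valuations nor to
divisible items of non-integer value. In both cases there may be no Pareto
optimal EFM allocation at all (Propositions~\ref{prop:sub}
and~\ref{prop:size}).
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{l@{\quad}l@{\quad}c@{\quad}c}
\toprule
Scenario & Rule & Truthful & EFM\\
\midrule
IND & stable, fixed priority \cite{BEF21,HPPS20} & Yes & Yes\\
DIV & stable \cite{CLPP13,HPPS20} & Yes & Yes\\
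MIX, two agents & Li et al.\ \cite{LLLT23} & Yes & Yes\\
MIX, one divisible item & Li et al.\ \cite{LLLT23} & Yes & Yes\\
MIX & MNW \cite{LLLT23,NS23} & No & Yes\\
MIX & this paper & Yes & Yes\\
\bottomrule
\end{tabular}
\smallskip
\caption{Rules for binary additive valuations.}\label{tab:summary}
\end{table}

Table~\ref{tab:summary} places (a) among the earlier results. The mechanism has
two steps. It first treats \emph{all} items as indivisible. Among the stable
allocations of that instance, it gives agent~1 as many truly indivisible items
as possible, then agent~2, and so on. It then takes the divisible items back and
uses them to level the incomes.

The analysis rests on one observation: the outcome minimizes a fixed convex
lexicographic score over \emph{all fractional} allocations, including those that
cut indivisible items. The leading term of the score has its breakpoints at the
integers. It confines each agent to her layer in the layer partition of
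\cite{ZJLC25}, but is indifferent to what happens inside a layer. This leaves
room for a linear term that keeps the indivisible items whole. We may therefore
argue about fairness and incentives by moving arbitrarily small fractions of any
item.

\paragraph{Related work.}
For IND, Halpern et al.\ \cite{HPPS20} prove that MNW with lexicographic
tie-breaking is weakly group strategyproof, and Brandl et al.\ \cite{BST26}
characterize MNW axiomatically. Babaioff et al.\ \cite{BEF21} obtain
truthfulness for binary submodular valuations. For divisible resources, the
truthful egalitarian rule goes back to Bogomolnaia and Moulin \cite{BM04} and
Chen et al.\ \cite{CLPP13}. Our mechanism reduces to the known rules in IND and
in DIV.

The closest work is that of Li et al.\ \cite{LLLT23}. Besides the cases above,
they handle one divisible item with an arbitrary value common to all agents, a
setting incomparable with ours. They also show that truthfulness and EFM are
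incompatible for general additive valuations. Levelling the incomes after the
indivisible items have been placed is an idea used there. What is new here is
the way those items are placed. Nishimura and Sumita \cite{NS23} show that MNW
satisfies a strengthening of EFM under binary valuations. Kawase et al.\
\cite{KNS24} prove that, for symmetric strictly convex criteria, the optimums of
MIX lie in the integer box around the optimum of DIV. Our
Lemma~\ref{lem:optimum} is their theorem, proved here for all SPD criteria.

The structure of stable allocations is an instance of the theory of
lexicographically optimal bases \cite{FM22,Fuj80,Meg74}. Our flow network is the
usual one for load balancing \cite{HLLT06,ZJLC25}. Zhu et al.\ (their
question~$Q_4$) perturb its costs to optimize a linear function of the incomes;
we instead put costs on the arcs of the indivisible items. Our incentive proof
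adapts the alternating-path argument used for IND \cite{HPPS20} and for convex
network flows \cite{GV85}.

\section{Preliminaries}\label{sec:prel}

The agents are $[n]=\{1,\dots,n\}$. The items $[m]$ are split into a publicly
known set $I$ of indivisible items and a set $D$ of homogeneous divisible items.
Agent $i$ \emph{likes} a set $L_i\subseteq[m]$, and $L=(L_1,\dots,L_n)$ is an
\emph{instance}.

A \emph{fractional allocation} is a nonnegative $n\times m$ matrix $\chi$ with
column sums at most $1$. Its row $\chi_j$ is the bundle of agent $j$, which
agent $i$ values at $v_i(\chi_j)=\sum_{o\in L_i}\chi_{jo}$. We call $\chi$
\emph{feasible} if $\chi_{io}\in\{0,1\}$ for all $i$ and all $o\in I$.

Let $\PP(L)$ be the polytope of fractional allocations that are \emph{clean}
($\chi_{io}=0$ for $o\notin L_i$) and \emph{max-USW} (every item liked by someone
is fully allocated). Its members are Pareto optimal, but need not be feasible.
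Items that nobody likes stay unallocated. For a matrix $\chi$ we write
\[
h_i=\sum_{o\in[m]}\chi_{io},\qquad b_i=\sum_{o\in I}\chi_{io},
\]
and we use $h'_i$, $\hat h_i$ for the row sums of $\chi'$, $\hat\chi$. For
$\chi\in\PP(L)$ we have $h_i=v_i(\chi_i)$. The value $v_i(\chi_i)$ is the
\emph{income} of agent $i$, and the vector $\p(\chi)$ of incomes is the
\emph{profile} of $\chi$.

\begin{definition}[EFM \cite{BLLLL21}]\label{def:efm}
Agent $i$ \emph{envies} $j$ if $v_i(\chi_j)>v_i(\chi_i)$. A feasible allocation
is \emph{EFM} if, whenever $i$ envies $j$, the bundle $\chi_j$ contains only
indivisible items and removing some item from it ends the envy. It is
\emph{EFXM} if, moreover, removing any one item from $\chi_j$ ends the envy.
\end{definition}

\begin{definition}[Incentives]
A \emph{mechanism} maps each reported instance to a feasible allocation. It is
\emph{weakly group strategyproof} if there are no nonempty $S\subseteq[n]$ and
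instances $L,L'$, agreeing outside $S$, whose outcomes $\chi,\chi'$ satisfy
$v_i(\chi'_i)>v_i(\chi_i)$ for all $i\in S$. Here $v_i$ is determined by $L_i$.
The mechanism is \emph{truthful} if this holds for $|S|=1$.
\end{definition}

\begin{definition}[SPD criterion]
A vector $\q$ is \emph{more balanced} than $\p$ if it arises by moving an amount
$\delta$ with $0<\delta<p_j-p_i$ from coordinate $j$ to coordinate $i$. An
\emph{SPD criterion} is a symmetric function $f$ on nonnegative vectors with
$f(\q)<f(\p)$ for all such pairs. An \emph{optimum} of $f$ minimizes
$f(\p(\chi))$ over the feasible members $\chi$ of $\PP(L)$.
\end{definition}

The values of $f$ may lie in any totally ordered set, so LexiMin and LexiMax are
included.

Let $\varphi$ be the convex piecewise linear function with $\varphi(0)=0$ and
slope $k$ on $[k,k+1]$ for $k=0,1,\dots$. Its right derivative at $h$ is
$\fl{h}$, and its left derivative is $\ce{h}-1$. Put
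\[
C(\chi)=\sum_i\varphi(h_i),\qquad Q(\chi)=\sum_i h_i^2 .
\]
On $0/1$ matrices, $C$ is the congestion $\sum_i\binom{h_i}{2}$. We call $\chi$
\emph{IND-stable} if it minimizes $C$ over the $0/1$ matrices in $\PP(L)$, and
\emph{DIV-stable} if it minimizes $Q$ over $\PP(L)$. These are the stable
allocations of \cite{ZJLC25} when all items are regarded as indivisible or as
divisible, respectively. By strict convexity, all DIV-stable allocations have
the same profile, which we denote by $\z$.

A \emph{transfer} $i_0\to i_k$ of $\chi\in\PP(L)$ consists of distinct agents
$i_0,\dots,i_k$ ($k\ge1$) and items $o_1,\dots,o_k$ with $\chi_{i_{r-1}o_r}>0$
and $o_r\in L_{i_r}$ for all $r$. \emph{Sending} $\delta$ along it moves an
amount $\delta$ of $o_r$ from $i_{r-1}$ to $i_r$, for every $r$. For small
$\delta>0$ the result lies in $\PP(L)$. Agent $i_0$ loses $\delta$, agent $i_k$
gains $\delta$, and no other income changes.

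We need two standard facts. The first is the integrality of bipartite flow
polytopes \cite{Sch03}.

\begin{lemma}\label{lem:round}
Let $\sigma$ be a nonnegative matrix whose column sums are $0$ or $1$. Then
$\sigma$ is a convex combination of \emph{roundings}: $0/1$ matrices that have
the same column sums, vanish wherever $\sigma$ does, and have each row sum equal
to the floor or the ceiling of that of $\sigma$.
\end{lemma}

In particular, for any one row there is a rounding in which that row gets the
ceiling, and one in which it gets the floor.

\begin{lemma}\label{lem:path}
Let $\chi,\chi'$ be fractional allocations such that no column sum of $\chi'$
exceeds that of $\chi$. Draw an arc from $j$ to $k$ with label $o$ whenever
$\chi'_{jo}<\chi_{jo}$ and $\chi'_{ko}>\chi_{ko}$. If $h'_i>h_i$, then a simple
path leads to $i$ from some agent $l$ with $h'_l<h_l$.
\end{lemma}

\begin{proof}
Let $U$ be the set of agents that can reach $i$, including $i$. We claim that
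$\sum_{j\in U}(\chi'_{jo}-\chi_{jo})\le0$ for every item $o$. This is clear if no
term is positive. Otherwise every $j$ with $\chi'_{jo}<\chi_{jo}$ lies in $U$, so
the sum over $U$ is at most the sum over $[n]$, which is at most $0$. Adding over
the items gives $\sum_{j\in U}(h'_j-h_j)\le0$. The term of $i$ is positive, so
another term is negative. \qed
\end{proof}

If $\chi$ and $\chi'$ both lie in $\PP(L)$, this path is a transfer $l\to i$ of
$\chi$, and its reversal is a transfer $i\to l$ of $\chi'$.

\section{Mixed items and agents with binary additive valuations}
\label{sec:mechanism}

The obvious way to combine the rules for IND and DIV is to allocate $I$ stably
on its own, and then to level the incomes with $D$. This is not truthful.

\begin{example}\label{ex:naive}
Let $I=\{x,y\}$, $D=\{d\}$, $L_1=\{x,y,d\}$, $L_2=\{y\}$ and $L_3=\{x,d\}$, with
ties broken in favour of smaller indices. Agent~1 gets $x$, agent~2 gets $y$,
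and agent~3 gets all of $d$. If agent~1 reports $\{y,d\}$ instead, she gets $y$
and agent~3 gets $x$. Now $d$ is halved, and the income of agent~1 rises from
$1$ to $3/2$.
\end{example}

Thus an agent can profit from choosing \emph{which} item she takes, because this
decides who competes with her for the divisible items. The next rule avoids the
problem.

\begin{definition}[The mechanism \SP]\label{def:mech}
Given the reports $L$:
\begin{enumerate}
\item Among the IND-stable allocations of all $m$ items, choose one, $\chi^0$,
whose vector $(b_1,\dots,b_n)$ is lexicographically largest.
\item Among the members of $\PP(L)$ that agree with $\chi^0$ on $I$, output one
that minimizes $Q$.
\end{enumerate}
Remaining ties are broken in any deterministic way.
\end{definition}

\begin{theorem}\label{thm:main}
For binary additive valuations and any numbers of agents, indivisible items and
divisible items, \SP{} has the following properties.
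\begin{enumerate}
\item It returns a feasible, clean, max-USW allocation in polynomial time.
\item Its outcome is EFXM, and hence EFM.
\item It is weakly group strategyproof, and hence truthful.
\end{enumerate}
\end{theorem}

\begin{proof}[of Claim 1]
The outcome lies in $\PP(L)$ and agrees with a $0/1$ matrix on $I$, so only the
running time needs an argument.

For Step~1, build a network with a unit arc from the source to every liked item,
a unit arc from item $o$ to agent $i$ whenever $o\in L_i$, and $m$ parallel unit
arcs from every agent to the sink. Let $B=m+1$. The $k$-th sink arc of an agent
costs $(k-1)B^n$, an arc from $o\in I$ to $i$ costs $-B^{n-i}$, and all other
arcs are free. Integral maximum flows induce exactly the $0/1$ matrices in
$\PP(L)$, and the cheapest flow inducing $\chi$ costs
$B^nC(\chi)-\sum_iB^{n-i}b_i$. The $b_i$ are integers in $[0,m]$, so they are the
base-$B$ digits of the last sum, which is less than $B^n$. Hence an integral
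minimum-cost maximum flow gives $\chi^0$. It is found with at most $m$
shortest-path computations \cite{Sch03}, on costs of $O(n\log m)$ bits.

Step~2 asks for a DIV-stable allocation of the instance in which each item of
$I$ is liked only by its owner in $\chi^0$. This is a lexicographically optimal
flow, which can be found in polynomial time \cite{Fuj80,Meg74}; see also
\cite{ZJLC25}. \qed
\end{proof}

\subsection{The outcome is optimal among all fractional allocations}

Define the \emph{score} of a fractional allocation as
\[
\Psi(\chi)=\bigl(C(\chi),\,-b_1,\dots,-b_n,\,Q(\chi)\bigr),
\]
and let $\Gamma(\chi)$ consist of its first $n+1$ entries. We compare these
vectors in the lexicographic order $\preceq$. This is a total order that is
preserved by addition and by positive scaling. Note that $\Psi$ does not depend
on the reports.

\begin{lemma}\label{lem:score}
The outcome of \SP{} minimizes $\Psi$ over all of $\PP(L)$.
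\end{lemma}

\begin{proof}
Let $\chi^*$ be the outcome, with incomes $h^*_i$.

\emph{First, $\chi^0$ minimizes $\Gamma$ over $\PP(L)$.} Write any
$\chi\in\PP(L)$ as a convex combination of roundings (Lemma~\ref{lem:round}).
They lie in $\PP(L)$. The function $\varphi$ is affine on $[\fl{h_i},\ce{h_i}]$
and each $b_i$ is linear, so $\Gamma(\chi)$ is the same convex combination of
their values of $\Gamma$. Each of these values is $\succeq\Gamma(\chi^0)$ by
Step~1. Hence $\Gamma(\chi)\succeq\Gamma(\chi^0)$.

\emph{Second, $\Gamma(\chi^*)=\Gamma(\chi^0)$.} The two matrices have the same
$b_i$. In $\chi^*$, an item $o\in D$ is held only by agents of minimum income
among those who like it; otherwise moving a little of it would lower $Q$. These
holders also minimize $\fl{h^*_i}$ among the agents who like $o$. By convexity,
\[
C(\chi^0)-C(\chi^*)\ \ge\ \sum_i\fl{h^*_i}\,(h^0_i-h^*_i)
=\sum_{o\in D}\sum_i\fl{h^*_i}\,(\chi^0_{io}-\chi^*_{io})\ \ge\ 0 .
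\]
The reverse inequality $C(\chi^*)\ge C(\chi^0)$ follows from the first part.

\emph{Third, let $\chi\in\PP(L)$ satisfy $\Gamma(\chi)=\Gamma(\chi^0)$.} Replace
the columns of $\chi$ indexed by $I$ with those of $\chi^0$. No income changes,
because the $b_i$ agree. The new matrix is a candidate in Step~2, so
$Q(\chi)\ge Q(\chi^*)$. \qed
\end{proof}

\subsection{Fairness}

\begin{lemma}\label{lem:local}
Let $\chi$ be the outcome, and let agent $j$ hold a positive amount of an item
$o$ that another agent $i$ likes. Then $\ce{h_j}\le\fl{h_i}+1$. If $o\in D$, then
$h_j\le h_i$.
\end{lemma}

\begin{proof}
Moving a small amount $\delta$ of $o$ from $j$ to $i$ changes $C$ by
$\delta(\fl{h_i}-\ce{h_j}+1)$. By Lemma~\ref{lem:score} this change is
nonnegative, even when $o$ is indivisible. If $o\in D$ and $h_j>h_i$, the same
move lowers $Q$, which contradicts Step~2. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}, Claim 2]
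Suppose that $i$ envies $j$, so that $h_j\ge v_i(\chi_j)>h_i$. By
Lemma~\ref{lem:local}, agent $i$ likes no divisible item held by $j$. Hence
$v_i(\chi_j)$ is an integer. She does like some item held by $j$, so the same
lemma gives
\[
\fl{h_i}+1\ \le\ v_i(\chi_j)\ \le\ h_j\ \le\ \fl{h_i}+1 .
\]
Thus $v_i(\chi_j)=h_j$, which means that $i$ likes everything in $\chi_j$. The
bundle therefore contains only indivisible items, and removing any one of them
leaves the value $\fl{h_i}\le h_i$. \qed
\end{proof}

\subsection{Incentives}

\begin{lemma}\label{lem:exchange}
Let $\chi$ and $\chi'$ be the outcomes for $L$ and $L'$, and suppose that
$h'_l<h_l$ and $h'_i>h_i$. Then no transfer $l\to i$ of $\chi$ in $L$ has a
reversal that is a transfer of $\chi'$ in $L'$.
\end{lemma}

\begin{proof}
Suppose there is such a transfer. Send $\delta$ along it in $\chi$, and along
its reversal in $\chi'$. Call the results $\eta\in\PP(L)$ and $\eta'\in\PP(L')$.
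Here $\delta>0$ is small, and in particular less than $h'_i-h_i$ and $h_l-h'_l$.
For every convex function $g$,
\begin{align*}
g(h_i+\delta)+g(h'_i-\delta)&\le g(h_i)+g(h'_i),\\
g(h_l-\delta)+g(h'_l+\delta)&\le g(h_l)+g(h'_l),
\end{align*}
and both inequalities are strict for $g(h)=h^2$. Therefore
\[
C(\eta)+C(\eta')\le C(\chi)+C(\chi'),\qquad
Q(\eta)+Q(\eta')<Q(\chi)+Q(\chi').
\]
Since $\eta+\eta'=\chi+\chi'$, each linear entry $-b_k$ has the same total for
both pairs. So $\Psi(\eta)+\Psi(\eta')\prec\Psi(\chi)+\Psi(\chi')$. But
Lemma~\ref{lem:score} gives $\Psi(\eta)\succeq\Psi(\chi)$ and
$\Psi(\eta')\succeq\Psi(\chi')$, a contradiction. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}, Claim 3]
Let $L$ be the true instance, let $L'$ agree with it outside a nonempty set $S$,
and let $\chi,\chi'$ be the two outcomes. Obtain $\hat\chi$ from $\chi'$ by
setting to zero every entry $(k,o)$ with $o\notin L_k$. Then $\hat h_k$ is the
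true value of $\chi'_k$ to agent $k$, and $\hat\chi_k=\chi'_k$ for $k\notin S$.
Assume that $\hat h_k>h_k$ for all $k\in S$.

Every item used in $\hat\chi$ is liked by someone in $L$, so it is fully
allocated in $\chi$. By Lemma~\ref{lem:path}, applied to $\chi$ and $\hat\chi$, a
simple path leads to a member of $S$ from an agent $l$ with $\hat h_l<h_l$.
Clearly $l\notin S$. End the path at the first member of $S$ on it, and call her
$i$. Then
\[
h'_l=\hat h_l<h_l,\qquad h'_i\ge\hat h_i>h_i .
\]
Consider an arc of the path from $j$ to $k$ with label $o$. We have
$\chi_{jo}>0$ and $\hat\chi_{ko}>0$. The latter gives $o\in L_k$, so the path is
a transfer of $\chi$ in $L$. It also gives $\chi'_{ko}>0$. Moreover $j\notin S$,
so $o\in L_j=L'_j$. Hence the reversal is a transfer of $\chi'$ in $L'$. This
contradicts Lemma~\ref{lem:exchange}. \qed
\end{proof}

The same lemma yields resource and population monotonicity.

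\begin{corollary}
Under \SP, adding an item of either kind lowers no income. Adding an agent at
any position of the priority order raises the income of no other agent.
\end{corollary}

\begin{proof}
Regard an absent item as liked by nobody and an absent agent as liking nothing.
Let $\chi,\chi'$ be the outcomes before and after the addition.

Suppose an item is added and $h'_i<h_i$. Apply Lemma~\ref{lem:path} with the two
matrices interchanged. Every label on the resulting path is allocated in $\chi$,
so the path avoids the new item.

Suppose an agent is added and $h'_i>h_i$ for another agent $i$. Apply
Lemma~\ref{lem:path} after setting the newcomer's row of $\chi'$ to zero. Her
row is then zero in both matrices, so the path avoids her.

In either case the two instances agree on the agents and items of the path. So
the path is a transfer of one outcome and its reversal is a transfer of the
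other, contrary to Lemma~\ref{lem:exchange}. \qed
\end{proof}

\begin{remark}
The instance with which Zhu et al.\ \cite{ZJLC25} separate two SPD criteria has
$I=\{1,2,3,4\}$, $D=\{5,6\}$, $L_1=\{1,4\}$, and $L_i=\{i,5,6\}$ for $i=2,3,4$.
There \SP{} returns the LexiMin profile $(2,\frac43,\frac43,\frac43)$. With
agent~4 ahead of agent~1 in the priority order, it returns the LexiMax profile
$(1,\frac53,\frac53,\frac53)$.
\end{remark}

\section{Chebyshev distance to the SPD optimums}\label{sec:distance}

No rule is optimal for all SPD criteria in MIX, since the criteria disagree.
Ours is close to all of them at once.

\begin{theorem}\label{thm:distance}
For binary additive valuations, let $\chi$ be the outcome of \SP{} and let
$\chi'$ be an optimum of any SPD criterion. Then $h_i$ and $h'_i$ both lie in
$[\fl{z_i},\ce{z_i}]$ for every agent $i$. In particular,
$\|\p(\chi)-\p(\chi')\|_\infty\le1$.
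\end{theorem}

For an integer $K$, we say that a transfer $j\to i$ \emph{crosses} $K$ if
$h_j>K>h_i$.

\begin{lemma}\label{lem:box}
Suppose that no transfer of $\chi\in\PP(L)$ crosses $K$. Then $z_i\ge K$ implies
$h_i\ge K$, and $z_i\le K$ implies $h_i\le K$.
\end{lemma}

\begin{proof}
Let $\zeta$ be DIV-stable. As it minimizes $Q$, each of its transfers $j\to k$
has $z_j\le z_k$.

Suppose $h_i<K\le z_i$. Lemma~\ref{lem:path} gives an agent $l$ with $z_l<h_l$, a
transfer $l\to i$ of $\chi$, and a transfer $i\to l$ of $\zeta$. Then
$h_l>z_l\ge z_i\ge K>h_i$, so the first transfer crosses $K$.

Suppose $h_i>K\ge z_i$. With the two matrices interchanged, we get an agent $l$
with $h_l<z_l$, a transfer $l\to i$ of $\zeta$, and a transfer $i\to l$ of
$\chi$. Then $h_l<z_l\le z_i\le K<h_i$, so the second transfer crosses $K$. \qed
\end{proof}

The next lemma is due to Kawase et al.\ \cite{KNS24} for strictly convex
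criteria.

\begin{lemma}\label{lem:optimum}
Every optimum of an SPD criterion satisfies $\fl{z_i}\le h_i\le\ce{z_i}$ for all
$i$.
\end{lemma}

\begin{proof}
Let $\chi$ be an optimum and $K$ an integer. By Lemma~\ref{lem:box}, it suffices
to find an optimum with the same profile in which no transfer crosses $K$.

Split the agents into $N^+$, $N^0$ and $N^-$, according to whether their income
is above, equal to or below $K$. In an optimum, a divisible item is held only by
the poorest agents who like it; otherwise moving a little of it gives a more
balanced profile. So the holders of each divisible item belong to a single
class. Each $i\in N^0$ holds the integer amount $K-b_i$ of divisible items. By
Lemma~\ref{lem:round} we may thus assume, without changing the profile, that the
agents of $N^0$ hold whole items only.

Suppose that a transfer crosses $K$, and take a shortest one, $s\to t$. Its inner
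agents lie in $N^0$. Its first and last items pass to strictly poorer agents, so
they are indivisible. Hence every item on the transfer is wholly owned by its
sender. Pass these whole items along. Now $s$ has lost $1$, $t$ has gained $1$,
and the divisible holdings of $N^+$ and $N^-$ are untouched.

Next let $\sigma$ be the matrix of divisible holdings of $N^+$. Take a rounding
$\bar\sigma$ in which $s$ gets the ceiling. View $\bar\sigma-\sigma$ as a flow
between agents and items. Decompose it into cycles and into paths, each path
leading from an agent who is rounded down to an agent who is rounded up. Apply
only the paths that end at $s$. The income of $s$ becomes
$\ce{h_s}-1\in[K,h_s)$. Every other $j\in N^+$ ends with an income in
$[\fl{h_j},h_j]\subseteq[K,h_j]$.

In $N^-$, use a rounding in which $t$ gets the floor, and apply only the paths
that start at $t$. The income of $t$ becomes $\fl{h_t}+1\in(h_t,K]$. Every other
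$j\in N^-$ ends with an income in $[h_j,\ce{h_j}]\subseteq[h_j,K]$.

The result is a feasible member of $\PP(L)$. Its profile differs from
$\p(\chi)$ and has the same sum, and every income has moved weakly towards $K$
without passing it. Such a profile is reached from $\p(\chi)$ by finitely many
moves from a coordinate above $K$ to a coordinate below $K$, neither of which
passes $K$. Each move makes the vector more balanced. This contradicts the
optimality of $\chi$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:distance}]
Sending a small amount along a transfer $j\to i$ that crosses $K$ lowers $C$,
because $\ce{h_j}-1\ge K>\fl{h_i}$. By Lemma~\ref{lem:score}, the outcome has no
such transfer for any $K$. Lemma~\ref{lem:box} now bounds $h_i$, and
Lemma~\ref{lem:optimum} bounds $h'_i$. \qed
\end{proof}

The constant $1$ cannot be improved, even for a single criterion and without any
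requirement of fairness or efficiency. For MNW, the failure of exact optimality
was already known \cite{LLLT23}.

\begin{theorem}\label{thm:lower}
Let $n\ge5$ be odd, and let there be one indivisible and two divisible items.
For every deterministic truthful mechanism there is an instance with binary
additive valuations on which its profile has Chebyshev distance at least
$1-2/(n-1)$ from that of every optimum of every SPD criterion.
\end{theorem}

\begin{proof}
We use the following fact. Let $r+1$ nonnegative numbers have sum $1+c$ with
$c\le r$, and let one of them be at least $1$. For $k\le r$, the $k$ smallest sum
to at most $kc/r$, so the numbers majorize $(1,c/r,\dots,c/r)$. Unless they are a
permutation of this vector, such a permutation can be reached from them by moves
that each make the vector more balanced \cite[Lemma~2.B.1]{MOA11}.

Write $n=2s+1$, $I=\{x\}$ and $D=\{d,e\}$. In the instance $L$, agents
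$1,\dots,s$ like $d$, agents $s+1,\dots,n$ like $e$, and agents $1$ and $s+1$
also like $x$. The holder of $x$ has income at least $1$. Giving $x$ to agent
$s+1$ allows everybody else to receive $1/s$. Giving it to agent~1 does not,
because then $s+1$ agents share $e$. By the fact with $r=2s$ and $c=2$, agent~1
has income $1/s$ in every optimum.

In the instance $L'$, agent~1 likes only $x$, and the others are as before.
Apply the fact to agents $1,s+1,\dots,n$, with $r=s+1$ and $c=1$. The vector
$(1,\frac1{s+1},\dots,\frac1{s+1})$ can be attained only by giving $x$ to
agent~1. So her income is $1$ in every optimum.

If the mechanism does not give $x$ to agent~1 on $L'$, the distance there is at
least $1$. Otherwise truthfulness guarantees her an income of at least $1$ on
$L$, and the distance there is at least $1-1/s$. \qed
\end{proof}

\section{Mixed items beyond binary additive valuations}\label{sec:beyond}

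In IND, truthful fair allocation extends to binary submodular valuations
\cite{BEF21}. In DIV, it extends to items with arbitrary public values
\cite{CLPP13}. Theorem~\ref{thm:main} admits neither extension, even if
incentives are ignored.

\begin{proposition}\label{prop:sub}
Let $I=\{x\}$ and $D=\{d,e\}$. Let two agents both have the valuation
$v(\chi_i)=\chi_{ix}+\min\{1,\chi_{id}+\chi_{ie}\}$, which is binary submodular
on whole items. Then no allocation is both EFM and Pareto optimal.
\end{proposition}

\begin{proof}
Pareto optimality forces $x$ to be allocated and each agent to hold exactly one
unit of divisible items. The holder of $x$ is then envied, and her bundle has a
divisible part. \qed
\end{proof}

Now return to additive valuations, but let a divisible item be worth a public
amount $\alpha>0$ to those who like it. If $\alpha$ is an integer, we can treat
the item as $\alpha$ items of value $1$, and Theorem~\ref{thm:main} applies to
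the resulting instance. No other $\alpha$ works.

\begin{proposition}\label{prop:size}
For every non-integer $\alpha>0$, there is an instance with one indivisible item
of value $1$ and two divisible items of value $\alpha$ in which no allocation is
both EFM and Pareto optimal.
\end{proposition}

\begin{proof}
Take two groups of $s=\ce{\alpha}$ agents. Everybody likes the indivisible item
$x$, and each group likes its own divisible item. A Pareto optimal allocation
gives each divisible item entirely to its group, and gives $x$ to some agent $i$.

Someone in the other group has income at most $\alpha/s<1$ and envies $i$. So
EFM forces $i$ to hold only $x$. This is impossible if $s=1$. If $s>1$, another
member of her group holds a divisible part worth at least $\alpha/(s-1)>1$, and
$i$ envies that agent. \qed
\end{proof}

\begin{remark}
A weaker variant of EFM disregards divisible parts that the envious agent does
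not like. Theorem~\ref{thm:main} and Proposition~\ref{prop:sub} hold for this
variant too, but the proof of Proposition~\ref{prop:size} does not. We do not
know whether the weaker variant is compatible with truthfulness and Pareto
optimality when divisible items have arbitrary public values.
\end{remark}

\section*{Summary}

Under binary additive valuations, mixing divisible and indivisible items makes
the SPD criteria disagree and makes each of them manipulable. Their optimums
nevertheless lie in a common unit box. Using the freedom inside this box to give
out the indivisible items by priority yields a polynomial-time mechanism that is
weakly group strategyproof, EFXM and max-USW. It is within distance $1$ of every
SPD optimum, which is the best constant that deterministic truthfulness allows.

\begin{thebibliography}{99}

\bibitem{BEF21}
Babaioff, M., Ezra, T., Feige, U.: Fair and truthful mechanisms for dichotomous
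valuations. In: AAAI (2021)

\bibitem{BLLLL21}
Bei, X., Li, Z., Liu, J., Liu, S., Lu, X.: Fair division of mixed divisible and
indivisible goods. Artif. Intell. \textbf{293}, 103436 (2021)

\bibitem{BCIZ21}
Benabbou, N., Chakraborty, M., Igarashi, A., Zick, Y.: Finding fair and
efficient allocations for matroid rank valuations. ACM Trans. Econ. Comput.
\textbf{9}(4) (2021)

\bibitem{BM04}
Bogomolnaia, A., Moulin, H.: Random matching under dichotomous preferences.
Econometrica \textbf{72}(1), 257--279 (2004)

\bibitem{BST26}
Brandl, F., Suksompong, W., Teh, N.: Fair division with binary valuations:
characterizations. arXiv:2607.10064 (2026)

\bibitem{CLPP13}
Chen, Y., Lai, J.K., Parkes, D.C., Procaccia, A.D.: Truth, justice, and cake
cutting. Games Econ. Behav. \textbf{77}(1), 284--297 (2013)

\bibitem{FM22}
Frank, A., Murota, K.: Decreasing minimization on M-convex sets: background and
structures. Math. Program. \textbf{195} (2022)

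\bibitem{Fuj80}
Fujishige, S.: Lexicographically optimal base of a polymatroid with respect to a
weight vector. Math. Oper. Res. \textbf{5}(2), 186--196 (1980)

\bibitem{GV85}
Granot, F., Veinott, A.F.: Substitutes, complements and ripples in network
flows. Math. Oper. Res. \textbf{10}(3), 471--497 (1985)

\bibitem{HPPS20}
Halpern, D., Procaccia, A.D., Psomas, A., Shah, N.: Fair division with binary
valuations: one rule to rule them all. In: WINE (2020)

\bibitem{HLLT06}
Harvey, N.J.A., Ladner, R.E., Lov\'asz, L., Tamir, T.: Semi-matchings for
bipartite graphs and load balancing. J. Algorithms \textbf{59}(1), 53--78 (2006)

\bibitem{KNS24}
Kawase, Y., Nishimura, K., Sumita, H.: Minimizing symmetric convex functions
over hybrid of continuous and discrete convex sets. In: ICALP (2024)

\bibitem{LLLT23}
Li, Z., Liu, S., Lu, X., Tao, B.: Truthful fair mechanisms for allocating mixed
divisible and indivisible goods. In: IJCAI (2023)

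\bibitem{LLSW24}
Liu, S., Lu, X., Suzuki, M., Walsh, T.: Mixed fair division: a survey. J. Artif.
Intell. Res. \textbf{80}, 1373--1406 (2024)

\bibitem{MOA11}
Marshall, A.W., Olkin, I., Arnold, B.C.: Inequalities: Theory of Majorization
and Its Applications, 2nd edn. Springer (2011)

\bibitem{Meg74}
Megiddo, N.: Optimal flows in networks with multiple sources and sinks. Math.
Program. \textbf{7}, 97--107 (1974)

\bibitem{NS23}
Nishimura, K., Sumita, H.: Envy-freeness and maximum Nash welfare for mixed
divisible and indivisible goods. arXiv:2302.13342 (2023)

\bibitem{Sch03}
Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer
(2003)

\bibitem{ZJLC25}
Zhu, T., Jin, K., Luo, R., Cao, S.: Optimal allocations under strongly
Pigou-Dalton criteria: hidden layer structure \& efficient combinatorial
approach. arXiv:2511.00835 (2025)

\end{thebibliography}
\end{document}
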